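# Self-Calibration from Multiple Compressive Poisson Measurements under an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random signal of Hausdorff dimension $d$ can be recovered from $m>d$ generic linear measurements if the sensing matrix is known. We determine what can be recovered, at the same threshold, when every entry of the matrix is unknown and many independent signals are measured in Poisson noise. The prior may be any distribution with exponential tails. We construct from it a compact group of possibly nonlinear symmetries, and prove that this group accounts for every ambiguity of a generic matrix. For sparse and ReLU-generated priors the group is finite, and calibration requires no additional detectors. For analytic generative priors the worst-case number of detectors is exactly $d(d+1)/2+1$ when $d\ge2$. At any fixed photon flux, $K$ measurements determine the matrix up to its ambiguity with squared error of optimal order $1/K$. A version for a known signal class with unknown distribution is also proved.

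**Key words.** Poisson compressive sensing, system calibration, identifiability, analog compression, generative priors, decomposability bundle.

## 1. Introduction and Related Work

The matrix realized by a compressive sensor differs from its design, and ignoring the difference leaves an error floor [11]. Motivated by X-ray scatter imaging, Wang et al. [19] proposed to estimate the whole matrix together with $K$ unknown signals from their Poisson measurements. Their signal model is a general penalty or a Bayesian prior, and need not involve sparsity. In their experiments, reconstruction approaches that of an oracle which knows the matrix.

Their bounds do not decide whether the matrix is identifiable. The risk in [19, (3.11)] is a bounded relative error divided by $K$, so it tends to zero for every feasible estimator. The underlying question therefore remains: for which signal models can a compressive system calibrate itself, and with how many detectors?

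For a *known* matrix there is a general answer. Following Wu and Verdú [20] and Alberti et al. [2], Barański, Gutman and Śpiewak [5] showed that almost every matrix is injective on a set of full probability once $m$ exceeds the Hausdorff dimension of the prior.

For an *unknown* matrix, the results we know of require special structure. They concern sparse coefficients [1], independent coordinates [12], unknown gains [14], or particular families such as Bernoulli–Gaussian and Dirichlet laws [21, 22]. In statistics the problem is called unlinked regression, and [4] surveys its partial identifiability theory. Homomorphic sensing [8, 18] treats a finite or countable list of possible correspondences given in advance. Symmetries also govern unpaired alignment when the unknown map is an isometry [16]. Learning a signal model from known operators is the complementary problem [17], and operators are fitted to unpaired data in practice [15]. We are not aware of an earlier identifiability theorem for an unstructured compressive matrix and an arbitrary low-dimensional prior.

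### 1.1. A Motivating Example

One might expect linear symmetries of the prior to be the only ambiguity whenever $m>d$. This is false. Let the signal be a function of a uniformly random point on the sphere $S^d$, and let its coordinates span a hyperplane in the space of polynomials of degree at most three. A rotation of the sphere preserves the prior, but in general acts nonlinearly on the signal.

Requiring one detector output to remain linear after the rotation imposes only one equation on the rotation. With fewer than $d(d+1)/2$ detectors, a continuum of rotations survives. Each gives a wrong matrix with exactly the right measurement statistics. Our main theorem shows that every generic ambiguity, for every prior, arises from hidden symmetries of this kind.

### 1.2. Contributions

a) We describe all matrices that produce the same data as a generic one, for an arbitrary prior, under the dimension condition used for a known matrix (Theorem 3.2).

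b) We show that only linear symmetries remain for sparse priors, ReLU priors, and priors whose support contains no loop (Theorem 3.3).

c) We find the exact worst-case number of detectors for analytic priors. For general priors no bound in terms of dimension alone exists (Theorem 3.4).

d) We obtain the optimal rate in $K$ at fixed flux, and convergence to the oracle's reconstruction risk (Theorem 3.5).

e) We remove knowledge of the distribution for subanalytic signal classes (Theorem 4.1).

For an algebraic variety, it is classical that a generic projection has the same normalization as the variety. Our construction borrows this idea. A general prior satisfies no polynomial equation, however, so the algebraic structure has to be produced. We obtain it by differentiating the ambiguity with respect to the matrix, and applying theorems of De Philippis and Rindler [7] and Alberti and Marchese [3].

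Section 2 fixes the model. Sections 3 and 4 treat known and unknown distributions, and Section 5 concludes. All proofs are in the appendices.

### 1.3. Notation

The image of a measure $\mu$ under a map $h$ is $h_\#\mu$, and $\mathcal H^k$ is Hausdorff measure. A property is *generic* if it holds outside a proper algebraic subset. Maps that agree almost everywhere (a.e.) are identified. We use standard facts about semialgebraic sets [6] and globally subanalytic sets [9].

## 2. Model and Problem Statement

The measurements in [19] are $y_k\sim\mathrm{Pois}(\Phi f_k+u)$, where $u$ is the dark current and $\Phi=\Phi_0+\Phi_E$ is a perturbed design. We absorb $u$ into the matrix by appending a constant coordinate to the signal. We then take coordinates in the linear span of the possible signals. The model becomes

$$y_k\mid x_k\sim \mathrm{Pois}(\Phi x_k),\qquad x_1,\dots,x_K\ \text{i.i.d. with law }\mu\text{ on }\mathbb R^n, \tag{2.1}$$

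where $\Phi\in\mathbb R^{m\times n}$ is unknown and the rates are nonnegative. A perturbation with a density makes $\Phi$ generic almost surely, whatever the design.

Since $\mathbb E\prod_i z_i^{y_i}=\mathbb E\exp\langle z-\mathbf 1,\Phi x\rangle$ for $z\in[0,1]^m$, the law of a measurement and $\Phi_\#\mu$ determine each other. The matrices that cannot be distinguished from $\Phi$ therefore form the set

$$\mathcal A(\Phi)=\{\Phi':\Phi'_\#\mu=\Phi_\#\mu\},$$

which we define for all real matrices. It contains $\Phi\Sigma$, where

$$\Sigma=\{Q\in\mathbb R^{n\times n}:Q_\#\mu=\mu\}.$$

We call $\Phi$ *calibratable* if $\mathcal A(\Phi)=\Phi\Sigma$.

## 3. Calibration with a Known Prior

We assume the following.

A1) The prior is not carried by a proper linear subspace, and $\int e^{c|x|}d\mu<\infty$ for some $c>0$.

A2) There is a Borel set $X$ with $\mu(X)=1$ and $\mathcal H^m(X)=0$.

By A1, $\Sigma$ preserves a positive definite second-moment matrix and is a compact group. Assumption A2 holds whenever $m$ exceeds the Hausdorff dimension of $\mu$. We may take $X$ to be $\sigma$-compact.

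Call $\Phi$ *lossless* if $\mu$-a.e. $x$ is the only point of $X$ with image $\Phi x$. Under A2 almost every $\Phi$ is lossless [5]. The strict inequality $m>d$ is needed in general even for a known matrix: no matrix with $d$ rows is injective on a subset of full measure of $S^d\subset\mathbb R^{d+1}$.

### 3.1. Construction of the Hidden Symmetry Group

Alberti and Marchese associate with every finite measure a Borel field of subspaces $T_x\subset\mathbb R^n$, its decomposability bundle. It has two properties [3, Theorem 1.1].

(T1) Every Lipschitz function is differentiable along $T_x$ at $\mu$-a.e. $x$.

(T2) There are a Lipschitz function $w$ and a Borel $\mu$-null set $N$ such that, for $x\notin N$, the function $w$ has no derivative at $x$ in any direction outside $T_x$.

For a density on a submanifold, $T_x$ is the tangent space. Let $P_x$ be the orthogonal projector onto $T_x$, and put $\omega(x)=(x,P_x)$.

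Call a set of positive measure *prime* if every polynomial in $\omega$ is either zero a.e. or nonzero a.e. on it. Up to null sets, $\mathbb R^n$ splits into countably many maximal prime sets $X_i$, which we call *pieces*. On $X_i$, the quotients of polynomials in $\omega$ form a field $\mathcal F_i$. Let $U_i$ consist of those $v\in\mathcal F_i$ that satisfy an equation

$$v^r+a_1(x)v^{r-1}+\dots+a_r(x)=0, \tag{3.1}$$

where $a_l$ is a polynomial of degree at most $l$. In particular, $U_i$ contains the affine functions.

A map $\mathbb R^n\to\mathbb R^n$ is *admissible* if its coordinates belong to $U_i$ on every piece $X_i$. Let $G$ be the set of admissible $\mu$-preserving maps that have an admissible inverse, modulo null sets. It depends on neither $\Phi$ nor $m$.

**Lemma 3.1.** *The pieces exist, and each $U_i$ is a finite-dimensional subspace of $L^2(\mu|_{X_i})$. Under convergence in measure, $G$ is a compact group containing $\Sigma$. Every $g\in G$ permutes the pieces, and $v\mapsto v\circ g$ maps $U_j$ onto $U_i$ when $g(X_i)=X_j$.*

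*Proof.* See Appendix A. ∎

Let $X^\eta$ be the union of the finitely many pieces of mass at least $\eta>0$, and let $U^\eta$ be the direct sum of their spaces. The restrictions of elements of $G$ to $X^\eta$ act faithfully and orthogonally on $U^\eta$. They form a compact Lie group $G_\eta$. Define the *defect* of the prior by

$$\delta(\mu)=\sup_{\eta>0}\dim G_\eta-\dim\Sigma .$$

When there are finitely many pieces, this is $\dim G-\dim\Sigma$.

### 3.2. Identifiability

**Theorem 3.2.** *Assume A1–A2. For generic $\Phi$, a matrix $\Phi'$ belongs to $\mathcal A(\Phi)$ if and only if there is $g\in G$ with*

$$\Phi'x=\Phi\,g(x)\quad\text{for }\mu\text{-a.e. }x. \tag{3.2}$$

*If also $m>\delta(\mu)$, then a generic $\Phi$ is calibratable.*

*Proof.* See Appendix B. ∎

The competitor $\Phi'$ is arbitrary. It need not be generic or close to $\Phi$. When $\delta(\mu)=0$, the condition that ensures recovery with a known matrix also ensures calibration.

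**Theorem 3.3.** *Under A1, $\delta(\mu)=0$ in each of the following cases.*

*(a) The prior is a finite sum of measures, each having the same null sets as Lebesgue measure on a convex polytope. The polytopes may have different dimensions.*

*(b) The support of the prior contains no simple closed curve.*

*Proof.* See Appendix C. ∎

Case (a) includes nonnegative $s$-sparse signals of fixed intensity, with arbitrary support probabilities and arbitrary positive amplitude densities. For these, $m=s$ detectors suffice. It also includes every ReLU network driven by a positive density on $[0,1]^d$, injective or not, for which $m=d+1$ suffices. Case (b) includes all measures on Cantor sets and on arcs, of any dimension.

### 3.3. The Worst-Case Number of Detectors

An *analytic prior of latent dimension $d$* is a measure $\psi_\#\rho$ satisfying A1, where $\psi$ is real analytic on a connected open subset of $\mathbb R^d$ and $\rho$ has a density. Networks with tanh or sigmoid activations give examples.

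**Theorem 3.4.** *(a) For every analytic prior of latent dimension $d$, a generic $\Phi$ is calibratable if $m>d(d+1)/2$.*

*(b) For every $d\ge2$ there is such a prior for which, whenever $d<m\le d(d+1)/2$, almost every $\Phi$ is lossless but not calibratable.*

*(c) For every even $n\ge6$ there is a prior of Hausdorff dimension one in $\mathbb R^n$ for which, whenever $2\le m<n/2$, almost every $\Phi$ is lossless but not calibratable.*

*The priors in (b) and (c) are carried by positive signals of fixed total intensity.*

*Proof.* See Appendix D. ∎

Apart from the endpoint $m=d(d+1)/2$ in (b), the proof produces wrong matrices arbitrarily close to $\Phi$. A small bound on the perturbation does not exclude them.

### 3.4. Performance Bounds

The moments of $\Phi_\#\mu$ are polynomials in $\Phi$, and by A1 they determine this measure. Apply Hilbert's basis theorem to the differences of these polynomials at $\Phi$ and $\Phi'$. It gives an order $r$ such that the vector $M(\Phi)$ of moments of order at most $r$ satisfies

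$$M(\Phi')=M(\Phi)\iff\Phi'\in\mathcal A(\Phi). \tag{3.3}$$

The moment with multi-index $\alpha$ has the unbiased estimate

$$\hat M_\alpha=\frac1K\sum_{k=1}^K\prod_{i=1}^m y_{ki}(y_{ki}-1)\cdots(y_{ki}-\alpha_i+1).$$

Let $\mathcal C$ be a compact convex tolerance region containing $\Phi$. Let $\hat\Phi$ be a measurable minimizer of $|M(\Psi)-\hat M|$ over $\Psi\in\mathcal C$.

**Theorem 3.5.** *Assume A1–A2 and let $\Phi$ be generic. The constants below do not depend on $K$.*

*(a) We have $\mathbb E\,\mathrm{dist}(\hat\Phi,\mathcal A(\Phi))^2\le C/K$. No estimator has smaller order uniformly over a neighborhood of $\Phi$.*

*(b) Suppose that $\mu$ has bounded support and that all rates $(\Psi x)_i$, for $\Psi\in\mathcal C$ and $x\in\operatorname{supp}\mu$, are bounded away from zero. Suppose also that $m>\delta(\mu)$, that $\Sigma$ is finite, and that $\mathcal C\cap\Phi\Sigma=\{\Phi\}$. Let $\hat x_k$ be the posterior mean of $x_k$ given $y_k$, computed with the matrix estimated from the other $K-1$ measurements. Then*

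$$\mathbb E|\hat x_k-x_k|^2\le \mathbb E\big|\mathbb E_\Phi[x_k\mid y_k]-x_k\big|^2+C/K .$$

*Proof.* See Appendix E. ∎

The first term on the right is the least risk attainable when $\Phi$ is known. The flux may be arbitrarily low, so the individual signals need not be accurately recoverable for calibration to succeed.

## 4. Calibration with an Unknown Distribution

Suppose now that only the support $X$ of the signal distribution is known. Let $X$ be compact, subanalytic, of pure dimension $d$, and spanning $\mathbb R^n$. Whatever the distribution, the law of a measurement determines $\Phi X$, the support of the Poisson rate vector.

Apply the construction of Section 3.1 to the normalization $\lambda$ of $\mathcal H^d|_X$. There are finitely many pieces. Let $\beta:X\to\mathbb R^p$ list a basis of $U=\bigoplus_iU_i$, and let $\pi$ be the linear map with $\pi\beta(x)=x$. Put $\hat X=\operatorname{supp}\beta_\#\lambda$. This is a compact set spanning $\mathbb R^p$, and $\pi\hat X=X$. Hence

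$$G_X=\{L:L\hat X=\hat X\},\qquad\Sigma_X=\{Q:QX=X\}$$

are compact matrix groups.

**Theorem 4.1.** *Let $m>d$. For almost every $\Phi$, a matrix $\Phi'$ satisfies $\Phi'X=\Phi X$ if and only if $\Phi'\pi=\Phi\pi L$ for some $L\in G_X$. If $m>\dim G_X-\dim\Sigma_X$, then for almost every $\Phi$ these matrices are exactly $\Phi\Sigma_X$. The latter condition is automatic when $X$ is a finite union of $d$-dimensional polytopes.*

*Proof.* See Appendix F. ∎

## 5. Conclusion

Above the dimension threshold for recovery with a known matrix, the only obstruction to calibrating a generic system is a compact symmetry group of the signal model. This obstruction costs no detectors for piecewise linear models, and quadratically many for the worst analytic ones. Our results concern identifiability and the rate in $K$. The moment order and constants depend on the prior, the constants also depend on the matrix, and we do not claim an efficient algorithm. No rate is claimed in Section 4.

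## Appendix A. Proof of Lemma 3.1

We use two results of De Philippis and Rindler for a finite measure $\nu$ on $\mathbb R^k$.

(D1) If every Lipschitz function is differentiable $\nu$-a.e., then $\nu$ is absolutely continuous [7, Theorem 1.14].

(D2) Suppose that $\nu$ is singular, $B\in L^1(\nu;\mathbb R^{k\times k})$, and each column of $B\nu$ is divergence-free. Then $\det B=0$ $\nu$-a.e. [7, Corollary 1.13].

**Lemma A.1.** *(i) If $\mu$ is carried by an $\mathcal H^k$-null set, then $\dim T_x<k$ a.e.*

*(ii) If a $C^1$ map $\varphi$ vanishes on a Borel set $E$, then $D\varphi(x)T_x=0$ for a.e. $x\in E$.*

*(iii) If $H$ is a $C^1$ map from a manifold to $\mathbb R^n$, then $\operatorname{range}DH(z)\subset T_{H(z)}$ for almost every $z$ with $H(z)\notin N$.*

*Proof.* (i) Otherwise some coordinate projection $\Pi$ onto $\mathbb R^k$ is surjective on $T_x$ for all $x$ in a set $E$ of positive measure. Apply (T1) to functions $\varphi\circ\Pi$. Every Lipschitz $\varphi$ is then differentiable $\Pi_\#(\mu|_E)$-a.e. This measure is carried by a Lebesgue-null set, contradicting (D1).

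(ii) Apply (T1) locally to $|\varphi_l|$. At a zero of $\varphi_l$, this function is differentiable along $T_x$ only if $D\varphi_l$ vanishes on $T_x$.

(iii) By Rademacher's theorem, $w\circ H$ is differentiable at almost every $z$. Since $w$ is Lipschitz, it then has a derivative at $H(z)$ in every direction in the range of $DH(z)$. Apply (T2). ∎

**The pieces.** Start with the measure $\omega_\#\mu$. For $k=0,1,\dots$ in turn, remove all irreducible real algebraic sets of dimension $k$ that have positive remaining mass. At stage $k$, the remaining measure vanishes on algebraic sets of smaller dimension. The sets removed at that stage therefore overlap in null sets and are countable in number. The process exhausts the measure.

The part removed with a set $Z$ has a prime preimage under $\omega$. Indeed, a polynomial not vanishing identically on $Z$ cuts it in smaller dimension. Different sets $Z$ have different ideals, so every prime set lies in just one of these preimages, up to a null set. They are the pieces.

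**The spaces $U_i$.** Let $\tau$ be an indeterminate, and put

$$\mathcal R_i=\mathbb R[\tau,\tau x_1,\dots,\tau x_n]\subset\mathcal F_i[\tau].$$

Then $v\in U_i$ if and only if $\tau v$ is integral over $\mathcal R_i$. In one direction, multiply (3.1) by $\tau^r$. In the other, take the coefficient of $\tau^r$ in a monic equation of degree $r$. In particular, $U_i$ is a vector space.

The field $\mathcal F_i(\tau)$ is finitely generated, so its elements algebraic over the fraction field of $\mathcal R_i$ form a finite extension. By Noether's finiteness theorem [10, Corollary 13.13], the integral closure of $\mathcal R_i$ in $\mathcal F_i(\tau)$ is a finitely generated $\mathcal R_i$-module. It lies in the integrally closed ring $\mathcal F_i[\tau]$. Write its generators as $b_l=b_{l0}+b_{l1}\tau+\cdots$. Comparing coefficients of $\tau$ places $U_i$ in the real span of the finitely many functions $b_{l1}$, $b_{l0}$ and $x_jb_{l0}$. Finally, (3.1) gives $|v|\le C(1+|x|)$, so $U_i\subset L^2$.

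**Lemma A.2.** *Let $h:X_i\to\mathbb R^n$ have coordinates in $U_i$, and suppose $h_\#(\mu|_{X_i})\ll\mu$. There is $J\in\mathcal F_i^{n\times n}$ with the following properties.*

*(i) Up to a null set, $X_i$ is a countable union of Borel sets on each of which $h$ agrees with a smooth map $H$ satisfying $DH=J$ there.*

*(ii) $J(x)T_x\subset T_{h(x)}$ a.e.*

*(iii) If equality holds a.e. in (ii), then $h$ maps $X_i$ into one piece $X_j$, and $v\mapsto v\circ h$ is an injection $U_j\to U_i$.*

*Proof.* Take the minimal polynomial of $h_l$ over the subfield of $\mathcal F_i$ generated by $x$, and clear denominators to obtain $p_l(x,Y)$. The element $\partial_Yp_l(x,h_l)$ is nonzero in $\mathcal F_i$, hence nonzero a.e. The implicit function theorem gives (i), with $J_{lk}=-\partial_{x_k}p_l/\partial_Yp_l$ evaluated at $(x,h_l)$.

By (T1), $w\circ H$ is differentiable along $T_x$ a.e. Hence $w$ has derivatives at $h(x)$ in all directions of $J(x)T_x$. Since $h(x)\notin N$ a.e., (ii) follows.

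For (iii), let the columns of $W$ be a basis of the column space of $JP$ over $\mathcal F_i$. They are a basis of $T_{h(x)}$ at a.e. $x$. Thus $P_{h(x)}=W(W^\top W)^{-1}W^\top$, read as zero if the basis is empty, has entries in $\mathcal F_i$. Every polynomial in $\omega\circ h$ is consequently zero a.e. or nonzero a.e. The set on which $h_\#(\mu|_{X_i})$ has positive density is therefore prime, and lies in one piece $X_j$.

Nonzero elements of $\mathcal F_j$ are nonzero a.e., so composition with $h$ embeds $\mathcal F_j$ in $\mathcal F_i$. If $v\in U_j$, then $\tau(v\circ h)$ is integral over $\mathbb R[\tau,\tau h_1,\dots,\tau h_n]$, whose generators are integral over $\mathcal R_i$. Hence $v\circ h\in U_i$. ∎

**The group.** Let $g\in G$, and let $H,H'$ be local smooth representatives of $g,g^{-1}$. Lemma A.1(ii), applied to $H'\circ H-\mathrm{id}$, shows that $J$ is injective on $T_x$. Thus $\dim T_{g(x)}\ge\dim T_x$. The two sides have the same integral, so equality holds in Lemma A.2(ii). Part (iii), applied to $g$ and $g^{-1}$, shows that $g$ permutes the pieces and their spaces. It follows that $G$ is a group. Clearly $\Sigma\subset G$.

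Matched pieces have equal mass, and only finitely many pieces have a given mass. The maps $U_j\to U_i$ are isometries of finite-dimensional spaces. By diagonal extraction, every sequence in $G$ has a subsequence along which $g_k\to g$ and $g_k^{-1}\to g'$ in measure, with $g,g'$ admissible and $\mu$-preserving. By Lusin's theorem, composition of $\mu$-preserving maps is continuous for convergence in measure. Hence $g'=g^{-1}$, and $G$ is compact. ∎

## Appendix B. Proof of Theorem 3.2

Equation (3.2) implies $\Phi'\in\mathcal A(\Phi)$, because $g$ preserves $\mu$. We prove the converse in five steps.

**Step 1: the indistinguishable pairs form a manifold.** Let $\varrho$ be the maximal rank of the polynomial map $M$ in (3.3). Its image is semialgebraic of dimension $\varrho$. The values of $M$ at points of smaller rank form a set of dimension less than $\varrho$.

Stratify the image. Let $S$ be the union of its $\varrho$-dimensional strata, with the closure of those values removed, and put $\Omega=M^{-1}(S)$. This set is open. Its complement is semialgebraic, and has empty interior because the image of any nonempty open set has dimension $\varrho$. Thus a generic $\Phi$ lies in $\Omega$, and then $\mathcal A(\Phi)\subset\Omega$.

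The map $M:\Omega\to S$ is a submersion. Consequently

$$R=\{t=(\Phi,\Phi')\in\Omega^2:M(\Phi)=M(\Phi')\}$$

is a smooth semialgebraic manifold whose two projections to $\Omega$ are submersions. We use its volume measure and write $t^*=(\Phi',\Phi)$.

**Step 2: the correspondence between signals.** We recall why almost every matrix is lossless. Fix $x$ and restrict to bounded $\Phi$. Consider a ball of radius $\varepsilon$ whose center is at least a fixed distance from $x$. The matrices for which it contains a point with image $\Phi x$ form a set of measure $O(\varepsilon^m)$. Since $\mathcal H^m(X)=0$, almost every $\Phi$ separates $x$ from all other points of $X$. Fubini's theorem gives the claim.

Let $h_t(x)$ be the unique $z\in X$ with $\Phi z=\Phi'x$, and set it to zero if there is not exactly one. Since $X$ is $\sigma$-compact, this is Borel in $(t,x)$. The projections of $R$ are submersions, so both matrices are lossless for almost every $t$. For such $t$, the map $h_t$ preserves $\mu$, its inverse is $h_{t^*}$, and

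$$\Phi h_t(x)=\Phi'x\quad\text{a.e.} \tag{B.1}$$

**Step 3: each coordinate of $h_t$ is an eigenvalue.** Fix such a $t$, and let $(\Delta,\Delta')$ be tangent to $R$ at $t$. For $\varphi\in C_c^\infty(\mathbb R^m)$, the identity $\int\varphi(\Phi x)d\mu=\int\varphi(\Phi'x)d\mu$ holds throughout $R$. Differentiate it, and substitute $h_t(x)$ for $x$ in the left integral. By (B.1),

$$\int\nabla\varphi(\Phi'x)\cdot\big(\Delta h_t(x)-\Delta'x\big)\,d\mu(x)=0. \tag{B.2}$$

For each matrix unit $E_{ij}$, let $\Delta'_{ij}(t)$ be the matrix of least norm for which $(E_{ij},\Delta'_{ij})$ is tangent to $R$. It exists by Step 1. Let $A_j(t,x)$ be the $m\times m$ matrix whose $i$-th column is $\Delta'_{ij}(t)x$. It is semialgebraic in $(t,x)$ and linear in $x$. The $i$-th column of

$$B_j=h_{t,j}(x)I_m-A_j(t,x)$$

is $E_{ij}h_t(x)-\Delta'_{ij}x$.

Since $\Phi'$ is lossless, $B_j$ is a Borel function of $\Phi'x$. The measure $\nu=\Phi'_\#\mu$ is singular by A2, and (B.2) says that the columns of $B_j\nu$ are divergence-free. By (D2),

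$$\det\big(h_{t,j}(x)I_m-A_j(t,x)\big)=0\quad\text{for a.e. }(t,x). \tag{B.3}$$

**Step 4: the tangent space selects the eigenvalue.** By Fubini's theorem, for a.e. $x$ the relations (B.1), (B.3) and $h_t(x)\notin N$ hold for a.e. $t$. Fix such an $x$. Ordering the real parts of the eigenvalues of each $A_j(t,x)$ gives finitely many semialgebraic maps $H:R\to\mathbb R^n$. At almost every $t$, one of them equals $h_t(x)$. Each is $C^1$ on an open set of full measure.

At almost every $t$ with $H(t)=h_t(x)$, two facts hold. By Lemma A.1(iii), the range of $DH(t)$ lies in $T_{h_t(x)}$. Also, the map $t\mapsto\Phi H(t)-\Phi'x$ has zero derivative, as any $C^1$ map does almost everywhere on its zero set. Hence, for every tangent vector $(\Delta,\Delta')$,

$$\Delta'x-\Delta h_t(x)=\Phi\,DH(t)(\Delta,\Delta')\in\Phi T_{h_t(x)}.$$

By Fubini's theorem, this inclusion holds for a.e. $x$ at almost every $t$. Apply it at $t^*$ and at the point $h_t(x)$, which is allowed because $h_t$ preserves $\mu$. We obtain $\Delta h_t(x)-\Delta'x\in\Phi'T_x$. In particular,

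$$\operatorname{range}\big(h_{t,j}(x)I_m-A_j(t,x)\big)\subset\Phi'T_x\quad\text{for a.e. }(t,x). \tag{B.4}$$

**Step 5: admissibility.** Fix $t$ for which (B.4) holds a.e., and fix a piece $X_i$. By Lemma A.1(i), the matrix $\Phi'P_x$ has rank less than $m$ a.e., and hence over $\mathcal F_i$. Choose a nonzero $\theta\in\mathcal F_i^m$ with $\theta^\top\Phi'P=0$, and an index $l$ with $\theta_l\ne0$. By (B.4),

$$h_{t,j}=(\theta^\top A_j)_l/\theta_l\in\mathcal F_i .$$

Since $A_j$ is linear in $x$, equation (B.3) has the form (3.1). Thus $h_t$ is admissible for almost every $t$. The same holds for $h_{t^*}$, so $h_t\in G$.

We have proved (3.2) on a dense subset of $R$. By compactness of $G$, the pairs satisfying (3.2) form a closed set. They therefore exhaust $R$, which proves the first assertion for every $\Phi\in\Omega$.

The second assertion needs a dimension count.

**Lemma B.1.** *Let a compact group $\Gamma$ of linear maps act on a finite-dimensional space, and let $\Gamma_0$ be the stabilizer of a subspace $V$. Suppose $m>\dim\Gamma-\dim\Gamma_0$. For generic $(v_1,\dots,v_m)\in V^m$, every $\gamma\in\Gamma$ with $\gamma v_1,\dots,\gamma v_m\in V$ lies in $\Gamma_0$.*

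*Proof.* Compact linear groups are algebraic. The subspaces $\gamma^{-1}V$ therefore form a semialgebraic family of dimension $\dim\Gamma-\dim\Gamma_0$. For each member other than $V$, the space $(V\cap\gamma^{-1}V)^m$ has codimension at least $m$ in $V^m$. The union of these spaces is semialgebraic of positive codimension. ∎

Take $\eta$ small enough that $\mu|_{X^\eta}$ spans $\mathbb R^n$, and let $V\subset U^\eta$ be the space of linear functions. Its stabilizer in $G_\eta$ is a compact group $\Sigma_\eta$ of matrices preserving $\mu|_{X^\eta}$. These groups decrease as $\eta\downarrow0$, and their intersection is $\Sigma$. A decreasing family of compact Lie groups is eventually constant, so we may assume $\Sigma_\eta=\Sigma$.

If $m>\delta(\mu)$, apply Lemma B.1 to the rows of $\Phi$. For generic $\Phi$, any $g$ in (3.2) agrees on $X^\eta$ with some $Q\in\Sigma$. Hence $\Phi'=\Phi Q$. ∎

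## Appendix C. Proof of Theorem 3.3

(a) By Lemma A.1(ii) and (iii), for each summand the space $T_x$ is a.e. the direction space of the affine hull of its polytope. The pieces thus correspond to the distinct affine hulls. On such a hull, $\mathcal F_i$ is the field of rational functions. The ring $\mathcal R_i$ is a polynomial ring with fraction field $\mathcal F_i(\tau)$, so it is integrally closed. Hence $U_i$ consists of the affine functions.

An element of $G$ therefore maps each piece affinely onto another, and matches the convex hulls of their supports. These hulls are polytopes. The element is determined by its action on their finitely many vertices, so $G$ is finite.

(b) Suppose that some $G_\eta$ has positive dimension. It then contains a circle subgroup. Let $\beta$ list an orthonormal basis of $U^\eta$, and let $\pi$ be linear with $\pi\beta(x)=x$. The circle acts by rotations preserving $\hat\mu=\beta_\#(\mu|_{X^\eta})$. This measure spans its ambient space, so the fixed points do not have full measure.

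The map $\pi$ is injective on a set of full $\hat\mu$-measure. By Fubini's theorem, there is a nontrivial orbit in $\operatorname{supp}\hat\mu$ on which $\pi$ is injective outside a set of length zero. Its image is a connected compact semialgebraic curve in $\operatorname{supp}\mu$, hence a finite graph.

If this graph were a tree, every interior point of an edge would have at least two preimages, since a circle with one point removed is connected. This contradicts the injectivity. The graph therefore contains a simple closed curve, contrary to the hypothesis. ∎

## Appendix D. Proof of Theorem 3.4

(a) Let $k\le d$ be the maximal rank of $D\psi$, which is attained a.e. The prior is carried by countably many $k$-manifolds. Lemma A.1(i) and (iii) give $T_{\psi(z)}=\operatorname{range}D\psi(z)$ for $\rho$-a.e. $z$. The entries of $\omega\circ\psi$ are therefore quotients of analytic functions on a connected set, and there is only one piece.

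Let $\beta$ list an orthonormal basis of its space $U$. The identity component $G^0$ acts faithfully by rotations preserving $\hat\mu=\beta_\#\mu$. The entries of $\beta\circ\psi$ are quotients of analytic functions, so $\hat\mu$ is carried by a set of Hausdorff dimension at most $d$. Averaging over $G^0$ shows that $\hat\mu$-a.e. orbit has dimension at most $d$.

Decompose the representation into irreducible summands. Nonzero elements of $U$ are nonzero a.e., so $\hat\mu$-a.e. point has a nonzero component in every summand. The orbit of that component spans the summand. An element fixing the whole orbit of such a point pointwise is therefore the identity.

Thus $G^0$ acts effectively by isometries on a connected Riemannian manifold of dimension at most $d$. Such a group has dimension at most $d(d+1)/2$ [13, Chapter II]. Theorem 3.2 now applies.

(b) and (c). Both examples use one construction. Let a compact connected Lie group $\Gamma$ act on a compact manifold, preserving a probability measure $\sigma$. Let $W$ be a finite-dimensional invariant space of smooth functions containing the constants. Choose $q\in W$ of mean zero such that

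$$\Gamma_q=\{\gamma:q\circ\gamma=\pm q\}$$

is finite. Let $V=q^\perp\subset W$, with respect to $L^2(\sigma)$. Since $1\in V$, there is a basis $\psi_1,\dots,\psi_n$ of $V$ consisting of positive functions with constant sum. Put $\mu=\psi_\#\sigma$.

Identify the rows of $\Phi$ with $v_1,\dots,v_m\in V$, and define

$$\Theta:\Gamma\to\mathbb R^m,\qquad\Theta(\gamma)=\big(\langle v_i,q\circ\gamma\rangle\big)_{i=1}^m .$$

If $\Theta(\gamma)=0$, the functions $v_i\circ\gamma^{-1}$ lie in $V$. They are then the rows of a matrix $\Phi_\gamma\in\mathcal A(\Phi)$.

Suppose that $\Phi$ is lossless and $\Phi_\gamma=\Phi Q$ with $Q\in\Sigma$. The maps $\psi\circ\gamma^{-1}$ and $Q\psi$ both have law $\mu$, and they have the same image under $\Phi$. They agree a.e., so $\gamma$ preserves $V$ and lies in $\Gamma_q$. It therefore suffices to find a zero of $\Theta$ outside $\Gamma_q$.

The identity is a zero. Since $\Gamma_q$ is finite, the derivative of $\gamma\mapsto q\circ\gamma$ at the identity is injective, and its range lies in $q^\perp=V$. For $m\le\dim\Gamma$ and almost every $\Phi$, the map $\Theta$ is thus a submersion at the identity.

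If $m<\dim\Gamma$, every neighborhood of the identity contains infinitely many zeros. If $m=\dim\Gamma$, there is a second zero. Otherwise $0$ would be a regular value with one preimage, whereas a map from a closed $m$-manifold to $\mathbb R^m$ has degree zero modulo two.

For (b), let $\Gamma=SO(d+1)$ act on $S^d$, and let $W$ consist of the polynomials of degree at most three. Take

$$q(z)=\sum_ia_iz_i^2+\sum_iz_i^3,$$

where the $a_i$ are distinct, have sum zero, and do not form a set symmetric about zero. This is possible for $d\ge2$. If $q\circ\gamma=\pm q$, the even part forces the plus sign and makes $\gamma$ diagonal. The odd part then forces $\gamma=I$. So $\Gamma_q$ is trivial, and the argument covers all $d<m\le d(d+1)/2$. Stereographic coordinates show that $\mu$ is an analytic prior.

For (c), take $k=n/2$ disjoint circles, rotated independently by a torus $\Gamma$ of dimension $k$. Let $W$ be spanned by $1$ and the functions $\cos s_j$ and $\sin s_j$, each extended by zero off the $j$-th circle. Take $q=\sum_j\cos s_j$. Then $\dim V=n$ and $\Gamma_q$ has two elements. The prior is carried by $k$ ellipses, and the argument covers $2\le m<k$. ∎

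## Appendix E. Proof of Theorem 3.5

(a) Let $\Phi\in\Omega$. The map $M$ is a submersion onto $S$ at every point of $\mathcal A(\Phi)$. Hence

$$\mathrm{dist}(\Psi,\mathcal A(\Phi))\le C\,|M(\Psi)-M(\Phi)|$$

near each such point. By (3.3) and compactness, the inequality holds on all of $\mathcal C$, with a larger constant. The definition of $\hat\Phi$ gives $|M(\hat\Phi)-M(\Phi)|\le2|\hat M-M(\Phi)|$. By A1, $\hat M$ is an average of $K$ independent vectors of finite variance. This proves the upper bound.

For the lower bound, compare $\Phi$ with $(1+\varepsilon)\Phi$, where $\varepsilon=K^{-1/2}$. Even if the signals are revealed, the Kullback–Leibler divergence between the two samples is

$$K\big(\varepsilon-\log(1+\varepsilon)\big)\,\mathbb E\|\Phi x\|_1=O(1).$$

The norm $(\mathbb E|\Psi x|^2)^{1/2}$ is constant on ambiguity sets, so the two ambiguity sets are at distance at least $c\varepsilon$. Le Cam's two-point inequality gives risk at least $c'/K$ at one of the two matrices.

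(b) By Theorem 3.2, $\mathcal A(\Phi)$ is finite and meets $\mathcal C$ only at $\Phi$. Part (a) therefore gives $\mathbb E\|\hat\Phi-\Phi\|^2\le C/K$.

Write $D_\Psi(y)=\mathbb E_\Psi[x\mid y]$. Its derivative in direction $\Delta$ is the posterior covariance of $x$ with

$$\sum_i\Big(\frac{y_i}{(\Psi x)_i}-1\Big)(\Delta x)_i .$$

Since $\mathcal C$ is convex, $|D_\Psi(y)-D_\Phi(y)|\le C(1+|y|)\|\Psi-\Phi\|$ on $\mathcal C$. The oracle error $x_k-D_\Phi(y_k)$ is orthogonal to every square-integrable function of the measurements. The excess risk is therefore $\mathbb E|D_{\hat\Phi}(y_k)-D_\Phi(y_k)|^2$. Here $\hat\Phi$ is independent of $y_k$, so this is at most $C/K$. ∎

## Appendix F. Proof of Theorem 4.1

In this appendix *definable* means globally subanalytic. Let $X^\circ$ be the set of points near which $X$ is a $C^1$ manifold of dimension $d$. It is definable and has full $\lambda$-measure. By Lemma A.1, we may take $T_x$ to be its tangent space. The set $X$ is a finite union of connected analytic manifolds. Those of dimension $d$ are prime, as in Appendix D, so there are finitely many pieces.

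If $\Phi'\pi=\Phi\pi L$ with $L\in G_X$, applying both sides to $\hat X$ gives $\Phi'X=\Phi X$. The matrices $\Phi$ for which the converse fails form a definable set. Suppose that it has positive measure. Definable choice then gives an open set $O$ and a definable $C^1$ map $\Phi\mapsto\Phi'$ on $O$ with

$$\Phi'X=\Phi X,\qquad\Phi'\pi\notin\Phi\pi G_X. \tag{F.1}$$

Let $X_\Phi$ consist of those $z\in X^\circ$ that are the only point of $X$ with image $\Phi z$, and for which $\Phi$ is injective on $T_z$. For almost every $\Phi$ it has full measure. Let $Y$ consist of those $x\in X^\circ$ for which $\Phi'$ is injective on $T_x$. Up to a null set, $Y$ is a union of pieces.

The sets $\Phi(X\setminus X_\Phi)$ and $\Phi'(X\setminus Y)$ are $\mathcal H^d$-null, the latter by the area formula. Also, $\Phi$ is an immersion on $X_\Phi$ and $\Phi'$ is an immersion on $Y$, so both preserve null sets in either direction there. The equation $\Phi h=\Phi'x$ therefore defines $h=h(\Phi,x)\in X_\Phi$ for a.e. $x\in Y$, and

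$$h_\#(\lambda|_Y)\ \text{ and }\ \lambda\ \text{ have the same null sets.} \tag{F.2}$$

The function $h$ is definable in $(\Phi,x)$. For almost every $\Phi$ and a.e. $x\in Y$, it is thus defined and $C^1$ on a neighborhood in $O\times X^\circ$. Fix such a $\Phi$. Differentiating $\Phi h=\Phi'x$ in $x$ gives $\Phi T_{h(x)}=\Phi'T_x$. Differentiating in the entry $\Phi_{ij}$ then gives

$$h_j(x)e_i-\frac{\partial\Phi'}{\partial\Phi_{ij}}\,x\in\Phi'T_x .$$

This is (B.4), and it implies (B.3) because $d<m$. As in Step 5, the coordinates of $h$ belong to $U_i$ on every piece in $Y$.

Apply Lemma A.2 to $h$. By Lemma A.1(ii), $\Phi J=\Phi'$ on $T_x$. Thus $JT_x$ has dimension $d$ and equals $T_{h(x)}$, and $h$ maps each piece of $Y$ into a single piece. By (F.2) every piece is reached. There are finitely many pieces, so $Y$ contains all of them and $h$ permutes them.

Composition with $h$ is now an injective linear map of $U$ into itself. Hence $\beta\circ h=L\beta$ for an invertible $L$, and (F.2) gives $L\hat X=\hat X$. Finally, $\Phi'\pi\beta=\Phi h=\Phi\pi L\beta$ a.e., so $\Phi'\pi=\Phi\pi L$. This contradicts (F.1).

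For the second assertion, let $\Gamma_0$ consist of those $L\in G_X$ with $\pi L=Q\pi$ for some matrix $Q$. Such a $Q$ lies in $\Sigma_X$. Every $Q\in\Sigma_X$ arises in this way by Lemma A.2, since it preserves null sets and tangent spaces. Thus $\dim\Gamma_0\ge\dim\Sigma_X$, and Lemma B.1 applies to the linear functions that factor through $\pi$.

For a finite union of polytopes, each $U_i$ consists of affine functions, by Appendix C. The convex hull of $\hat X$ is then a polytope, and $G_X$ is finite. ∎
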